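\documentclass[11pt,a4paper,oneside]{amsart}

\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Sim}{\mathrm{sim}}
\newcommand{\tol}{\mathrm{tol}}
\newcommand{\wind}{\mathrm{wind}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\RS}{\mathit{RS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title[Approximating threshold similarity]{Approximating threshold similarity using an asymptotically minimal number of categorical attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
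Objects described by $n$ real attributes are similar if no attribute separates them by more than a threshold. We ask for $m$ categorical attributes such that similar objects agree on at least $k$ of them, while objects agreeing on even one are at a uniformly bounded distance. The size of this bound is not restricted. For $1\le k<m$, we prove that the largest possible $n$ is
$2\sum_{i\ge1}\max\{m-ik,0\}-o(m^2/k)$ as $m\to\infty$, uniformly in $k$. In particular, weak indistinguishability approximates threshold similarity with $(1+o(1))\sqrt n$ attributes, and this is optimal. It follows that the first of Lee's varieties $\mathbf B_j$ containing a rough set algebra of the approximated similarity has index $(1+o(1))\sqrt n$. Here the algebras are the regular double $p$-algebras defined by an equivalence and a compatible tolerance induced by an irredundant covering.
\end{abstract}

\maketitle

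\section{Introduction}

In the rough set theory of Z.~Pawlak \cite{Paw}, a subset of a universe $U$ is approximated by the classes of an equivalence. Measurements do not usually provide an equivalence, because small differences add up to large ones. They provide a \emph{tolerance}, that is, a reflexive and symmetric relation. For a tolerance $T$ and $X\subseteq U$, we write $T(z)=\{z'\mid z\,T\,z'\}$ and
\[ X_T=\{z\mid T(z)\subseteq X\},\qquad X^T=\{z\mid T(z)\cap X\ne\emptyset\}. \]

J.~J\"arvinen, L.~Kov\'acs and S.~Radeleczki \cite{JKR} combined the two kinds of relation. They call $T$ \emph{compatible} with an equivalence $E$ if $E\circ T\subseteq T$, and they prove that $\RS(E,T)=\{(X_E,X^T)\mid X\subseteq U\}$ is then a complete lattice. Their examples include tolerances induced by coverings and two kinds of tolerance defined by attributes.

The first kind comes from a family $B=(a_1,\dots,a_m)$ of \emph{categorical attributes}. These are maps on $U$ whose values are only compared for equality. The \emph{graded similarity} of degree $k$ is
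\[ \tol_k(B)=\{(z,z')\mid a_s(z)=a_s(z')\text{ for at least $k$ indices $s$}\}. \]
Its extreme cases are the \emph{weak indistinguishability} $\wind(B)=\tol_1(B)$ and the equivalence $\ind(B)=\tol_m(B)$. Every $\tol_k(B)$ is compatible with $\ind(B)$.

The second kind comes from $n$ \emph{numerical attributes} with positive thresholds. After a change of units, the objects are points of $\mathbb R^n$, and the \emph{threshold similarity} is $\Sim(1)$, where
\[ \Sim(\Delta)=\{(z,z')\mid \|z-z'\|\le\Delta\} \]
and $\|\cdot\|$ is the maximum norm. On the whole of $\mathbb R^n$, this tolerance is compatible only with the identity relation, and it is not induced by an irredundant covering. To obtain nontrivial granules, one has to replace it by a coarser tolerance.

In this paper we determine how many attributes of the first kind are needed for such a replacement. Let $D(m,k)$ be the largest $n$ for which there are $m$ categorical attributes on $\mathbb R^n$ satisfying
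\begin{equation}\label{Eq:Sandwich}
\Sim(1)\subseteq\tol_k(B)\subseteq\wind(B)\subseteq\Sim(\Delta)\quad\text{for some }\Delta<\infty .
\end{equation}
Equivalently, weak indistinguishability lies between $\Sim(1)$ and $\Sim(\Delta)$, and stays there when any $k-1$ attributes are lost. With $t_+=\max\{t,0\}$, put
\[ P(m,k)=2\sum_{i\ge1}(m-ik)_+ . \]
Our main result, Theorem~\ref{Thm:Main}, says that for every $\varepsilon>0$, all sufficiently large $m$ and all $1\le k<m$,
\[ P(m,k)-\varepsilon m^2/k\le D(m,k)<P(m,k). \]
Thus $D(m,k)$ is asymptotic to $P(m,k)$ whenever $k/m$ stays away from $1$. For $k=1$, the least number of attributes is $(1+o(1))\sqrt n$. This is an analogue for pairs of Lebesgue's covering theorem, by which $n+1$ attributes with uniformly bounded classes are needed if every whole neighbourhood is to lie in one class. The result also has an algebraic form. The rough set algebras of \cite[Section~4]{JKR} are Stone algebras when $T$ is an equivalence. We find, asymptotically, the strongest of Lee's weakenings of the Stone identity that they can satisfy when $T$ approximates $\Sim(1)$.

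The closest earlier work concerns covering metric spaces by trees or by partitions; for the latter, see \cite{FL}. Shifted grids, as in \cite{Chan}, give $D(m,k)\ge m-k$. A.~Bikeev, A.~Kupavskii and M.~Turevskii \cite{BKT} considered tree covers of a grid which serve only pairs of neighbouring points, and treated dimension three. Topological lower bounds for tree covers were obtained in \cite{CTX,CHTX}. Our upper bound for $D(m,k)$ is an argument of the same kind, and we claim no novelty for its method. A.~Petruschka, N.~Petruschka and E.~Tzalik \cite{PPT} convert a Ramsey tree cover with $N$ trees into an ordinary one with $O(\sqrt N)$ trees. A square root is therefore to be expected when $k=1$. What is new here is a construction that asymptotically attains the topological bound, both for $k=1$ and for higher degrees. Its main ingredient is a version of R\"odl's nibble \cite{Rodl} whose output is largely unchanged under all sufficiently small perturbations of the input.

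Section~\ref{Sec:Upper} contains the basic facts and the upper bound. Section~\ref{Sec:High} treats degrees $k$ proportional to $m$. The stable nibble is developed in Section~\ref{Sec:Stable}, and Section~\ref{Sec:Low} applies it to the remaining degrees. In Section~\ref{Sec:Algebras} we turn to rough set algebras. We close with some remarks on what is left open.

\section{Discretizations of threshold similarity}\label{Sec:Upper}

We write $[m]=\{1,\dots,m\}$. The \emph{classes} of an attribute are its nonempty fibres.

\begin{definition}
Let $1\le k\le m$. An \emph{$(m,k)$-discretization} of $\mathbb R^n$ is a family $B$ of $m$ attributes satisfying \eqref{Eq:Sandwich}.
\end{definition}

A discretization can be restricted to a coordinate subspace, and attributes can be repeated. Hence $\mathbb R^n$ has an $(m,k)$-discretization exactly when $n\le D(m,k)$, and $D(m,k)$ is nondecreasing in $m$.

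All our constructions use the following grids. Given a positive integer $Q$ and $\lambda>0$, \emph{grid} $i\in[Q]$ is the partition of $\mathbb R^n$ into half-open cubes obtained by cutting every coordinate at the points of $i\lambda+Q\lambda\mathbb Z$. Its \emph{depth} at $z$ is
\[ \rho_i(z)=\min_{1\le j\le n}\dist(z_j,i\lambda+Q\lambda\mathbb Z). \]
The function $\rho_i$ is $1$-Lipschitz. If $\|z-z'\|<\rho_i(z)$, then $z$ and $z'$ lie in the same cube of grid $i$. Each coordinate is at distance less than $\lambda/2$ from the cuts of at most one grid, so
\begin{equation}\label{Eq:Depth}
\text{at every point, at most $n$ grids have depth less than $\lambda/2$.}
\end{equation}
An attribute \emph{reads} grid $i$ at $z$ if its value at $z$ is the pair formed by $i$ and the cube of grid $i$ containing $z$. The grid may depend on $z$. If every attribute reads some grid at every point, then $\wind(B)\subseteq\Sim(Q\lambda)$. In our constructions, only the first inclusion of \eqref{Eq:Sandwich} will therefore need proof.

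\begin{example}
Take $Q=n+k$ and $\lambda=3$, and let $a_i$ always read grid $i$. By \eqref{Eq:Depth}, this is an $(n+k,k)$-discretization, so $D(m,k)\ge m-k$. For comparison, $P(m,k)=2(m-k)$ if $k\ge m/2$, and $P(m,1)=m(m-1)$.
\end{example}

For $j=\lfloor m/k\rfloor$, we have
\begin{equation}\label{Eq:P}
P(m,k)=2jm-j(j+1)k\qquad\text{and}\qquad m^2/k-m\le P(m,k)\le m^2/k .
\end{equation}
The two inequalities follow from $(m-jk)(m-(j+1)k)\le0$ and $(m-jk)^2\ge0$, respectively. The function $P$ enters the constructions through the next lemma.

\begin{lemma}\label{Lem:Chord}
Let $j=\lfloor m/k\rfloor$ and $S\subseteq[m]$, and let $c_s$ be a positive integer for each $s\in S$. Then
\[ \sum_{s\in S}\frac1{c_s}\ge k+\frac{P(m,k)-2j(m-|S|)-\sum_{s\in S}(c_s-1)}{j(j+1)} . \]
\end{lemma}

\begin{proof}
For a positive integer $c$, the inequality $(c-j)(c-j-1)\ge0$ gives $j(j+1)/c\ge 2j-(c-1)$. Sum over $S$ and use \eqref{Eq:P}.
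\end{proof}

We need the standard fact that a continuous self-map of a convex polytope which sends every face into itself is onto. Indeed, its restriction to the boundary is linearly homotopic to the identity within the boundary. We combine this with Plotkin's averaging argument \cite{Plo}; see \cite{MS} for related versions of Sperner's lemma.

\begin{proposition}\label{Prop:Upper}
If $1\le k<m$, then $D(m,k)<P(m,k)$. Moreover, $D(m,m)=0$.
\end{proposition}

\begin{proof}
If $k=m$, each attribute is constant, which proves the last claim. Let $k<m$, and suppose that $\mathbb R^n$ has an $(m,k)$-discretization for $n=P(m,k)$. Put $j=\lfloor m/k\rfloor$. The integer $(j+1)(m-jk)$ lies between $0$ and $m$. Let this many of the numbers $c_1,\dots,c_m$ equal $j+1$, and let the others equal $j$. Then $\sum(c_s-1)=n$ and $\sum1/c_s=k$.

Write $\mathbb R^n=\prod_s\mathbb R^{c_s-1}$. In the $s$th factor, choose a full-dimensional simplex $\Sigma_s$ so large that no set of diameter at most $\Delta$ meets all its facets. (If $c_s=1$, the only facet is empty.) To each class of $a_s$, assign a vertex of $\Sigma_s$ whose opposite facet is missed by the projection of that class. Let $\varphi_s(z)$ be the vertex assigned to the class of $z$.

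Triangulate $\Sigma=\prod\Sigma_s$ into simplices of diameter at most $1$. Send each vertex $z$ of the triangulation to $(\varphi_1(z),\dots,\varphi_m(z))$, and extend affinely. The $s$th projection of such a vertex $z$ has a positive barycentric coordinate at $\varphi_s(z)$. Hence the map sends every face of $\Sigma$ into itself, and it takes the tuple of barycentres as a value.

We obtain a probability distribution on finitely many pairwise similar points under which each $\varphi_s$ is uniformly distributed on $c_s$ values. Two independent samples agree on $a_s$ with probability at most $1/c_s$. Their expected number of agreements is thus at most $k$. But they always have at least $k$ agreements, and with positive probability they coincide and have $m>k$. This is a contradiction.
\end{proof}

\section{Discretizations of high degree}\label{Sec:High}

A \emph{preblock} of a tolerance is a nonempty set of pairwise related elements. The preblocks form a simplicial complex. We use two facts from \cite[Lemma~10.1 and Theorem~10.6]{Bjo} about finite complexes. Here $(-1)$-connected means nonempty.
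\begin{itemize}
\item \emph{Carrier lemma.} Suppose that each simplex $\sigma$ of an $n$-dimensional complex is assigned an $(n-1)$-connected subcomplex $\mathcal K(\sigma)$ of a complex $\mathcal K$, increasing with $\sigma$. Then some continuous map into $\mathcal K$ sends every $\sigma$ into $\mathcal K(\sigma)$.
\item \emph{Nerve theorem.} Suppose that a complex is covered by subcomplexes, and that every nonempty intersection of $t$ of them is $(i-t+1)$-connected. Then the complex is $i$-connected if and only if the nerve is.
\end{itemize}
The following lemma is known (see \cite{Mes,Kahle}). We recall the short argument.

\begin{lemma}\label{Lem:Flag}
Let $T$ be a tolerance on a finite nonempty set and let $i\ge-1$. If any $2i+2$ or fewer elements have a common $T$-neighbour, then the complex of preblocks is $i$-connected.
\end{lemma}

\begin{proof}
We use induction on $i$, the case $i=-1$ being trivial. Cover the complex by the subcomplexes induced on the sets $T(v)$, which are cones. Consider an intersection of $t$ of them, where $2\le t\le i+1$. Any $2i+2-t$ of its vertices have a common neighbour in it. Since $2i+2-t\ge2(i-t+1)+2$, it is $(i-t+1)$-connected. For larger $t$ there is nothing to check. The nerve contains every set of at most $i+2$ vertices, so it is $i$-connected.
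\end{proof}

\begin{proposition}\label{Prop:High}
Let $j=\lfloor m/k\rfloor$. If
\[ 1\le n\le P(m,k)-j(j+1)\sqrt{m\ln(2m^2)}, \]
then $\mathbb R^n$ has an $(m,k)$-discretization.
\end{proposition}

\begin{proof}
Take $Q=m(n+1)$ grids with $\lambda=6$, and arrange them in $m$ ordered rows of length $n+1$. A \emph{word} is a choice of one grid from each row. Call two words related if they agree in at least $k$ rows, and let $\mathcal K$ be the complex of preblocks of this tolerance.

The depths are functions on the torus $\mathbb R^n/(Q\lambda\mathbb Z)^n$. Triangulate the torus into simplices of diameter at most $1$. At each vertex, select from each row the first grid of depth at least $2$; it exists by \eqref{Eq:Depth}. For a simplex $\sigma$, let $A_s(\sigma)$ consist of the grids of row $s$ selected at its vertices. Every member of $A_s(\sigma)$ has depth at least $1$ throughout $\sigma$. Every member except the last has depth less than $2$ at some vertex, and hence less than $3$ throughout $\sigma$. By \eqref{Eq:Depth},
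\[ \sum_s(|A_s(\sigma)|-1)\le n . \]

Let $\mathcal K(\sigma)$ be the subcomplex induced on $\prod_sA_s(\sigma)$. By Lemma~\ref{Lem:Chord}, a uniformly random word of this product agrees with a given one in at least $k+\sqrt{m\ln(2m^2)}$ rows on average. By Hoeffding's inequality, the two are unrelated with probability at most $(2m^2)^{-2}$. Since $n\le m^2$, any $2n$ words of the product have a common neighbour in it. So $\mathcal K(\sigma)$ is $(n-1)$-connected, and the carrier lemma gives a continuous map $\varphi$ with $\varphi(\sigma)\subseteq\mathcal K(\sigma)$.

For $z\in\mathbb R^n$, let $w(z)$ be a word with the largest barycentric coordinate in $\varphi(z)$. This coordinate is at least $(n+1)^{-m}$. By uniform continuity, there is $\eta\in(0,1)$ such that $w(z)$ has a positive coordinate in $\varphi(z')$ whenever $\|z-z'\|\le\eta$. Then $w(z)$ and $w(z')$ are related. Let $a_s$ read at $z$ the $s$th grid of $w(z)$. This grid has depth at least $1$ at $z$, so points at distance at most $\eta$ agree on at least $k$ attributes. Rescaling completes the proof.
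\end{proof}

\section{Stable selections of grids}\label{Sec:Stable}

The preceding argument cannot reach the upper bound when $k$ is small. For $k=1$, it would have to work with random words that agree only about once on average. We therefore construct words which distribute their agreements almost exactly.

\subsection{A random matching procedure}

The following form of the nibble, with its proof by induction on moments, follows the treatment of hypergraph covering in \cite{FGKMT}. We need the procedure itself, and not only the existence of a matching.

Fix an integer $d\ge1$ and numbers $\alpha,\gamma\in(0,1)$, and let $m\to\infty$. Let $e$ be a random, possibly empty, subset of a finite set $V$ such that $|e|\le d$ and
\begin{equation}\label{Eq:Edge}
\Pr(v\in e)=\alpha w_v/m,\quad 0\le w_v\le1,\qquad \max_{u\ne v}\Pr(u,v\in e)=o(1/m).
\end{equation}
Put $R=\lceil d/(\alpha\gamma^{2d+1})\rceil$ and $\tau=(1-\gamma)/R$, and define
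\[ q_0(v)=1,\qquad q_{t+1}(v)=q_t(v)\exp\bigl(-\tau w_v/q_t(v)\bigr),\qquad q_t(S)=\prod_{v\in S}q_t(v). \]
Since $1-y\le\exp(-y)\le1-y+y^2/2$ for $y\ge0$, we have
\begin{equation}\label{Eq:q}
q_t(v)\ge1-t\tau\ge\gamma\quad(t\le R),\qquad q_R(v)\le1-w_v+2\gamma .
\end{equation}

Start with $V_0=V$. In round $t=0,\dots,R-1$, draw $m$ independent copies of $e$, called \emph{proposals}. Independently \emph{mark} each proposal $e$ with probability $\tau/(\alpha q_t(e))$, which is at most $1/(\alpha R\gamma^d)\le1$. A proposal is \emph{accepted} if it is marked, nonempty and included in $V_t$. Remove the elements of all accepted proposals from $V_t$ to obtain $V_{t+1}$. An accepted proposal is \emph{kept} if it meets no other accepted proposal of its round. The kept proposals are pairwise disjoint.

\begin{lemma}\label{Lem:Nibble}
If $w_v=1$, then $v$ lies in a kept proposal with probability at least $1-3\gamma-o(1)$. The error depends only on $d$, $\alpha$, $\gamma$, $m$ and the last bound in \eqref{Eq:Edge}.
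\end{lemma}

\begin{proof}
We prove by induction on $t$ that
\begin{equation}\label{Eq:Moments}
\Pr(S\subseteq V_t)=q_t(S)+o(1)
\end{equation}
uniformly over sets $S$ of any fixed size. This is clear for $t=0$. Assume it for $t$, and fix $S$. Give each set $f$ that meets $S$ the mass $\mu(f)=m\tau\Pr(e=f)/\alpha$. The sets containing a given $v\in S$ have total mass $\tau w_v$. Given $V_t$, a proposal of round $t$ is accepted and meets $S$ with probability $Z/m$, where
\[ Z=\sum_f\frac{\mu(f)}{q_t(f)}\,\mathbf 1[f\subseteq V_t]=O(1). \]

By \eqref{Eq:Edge}, the sets $f$ with $|f\cap S|\ge2$ have total mass $o(1)$. The pairs $(f,f')$ which meet outside $S$ have total product mass $o(1)$, because $f'$ must contain both an element of $S$ and an element of $f\setminus S$. In the remaining cases, with $f\cap S=\{v\}$ and $f'\cap S=\{v'\}$,
\[ \frac{q_t(S\cup f)}{q_t(f)}=\frac{q_t(S)}{q_t(v)},\qquad
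\frac{q_t(S\cup f\cup f')}{q_t(f)q_t(f')}=\frac{q_t(S)}{q_t(v)q_t(v')} . \]
Let $I$ be the indicator of $S\subseteq V_t$, and put $\zeta=\sum_{v\in S}\tau w_v/q_t(v)$. The induction hypothesis for sets of size at most $|S|+2d$ gives $\mathbb E(IZ^i)=q_t(S)\zeta^i+o(1)$ for $i=0,1,2$. Hence $\mathbb E(I(Z-\zeta)^2)=o(1)$, and
\[ \Pr(S\subseteq V_{t+1})=\mathbb E\bigl(I(1-Z/m)^m\bigr)=q_t(S)\exp(-\zeta)+o(1)=q_{t+1}(S)+o(1). \]

This proves \eqref{Eq:Moments}. By \eqref{Eq:q}, an element $v$ of weight $1$ lies in no accepted proposal with probability at most $2\gamma+o(1)$. In one round, the expected number of ordered pairs of distinct, intersecting, marked proposals whose first member contains $v$ is at most $d/(R\gamma^d)^2$. So $v$ lies in an accepted proposal that is not kept with probability at most $d/(R\gamma^{2d})\le\gamma$.
\end{proof}

\subsection{States and selectors}

For the rest of this section, fix $0<\delta<1/10$ and assume that
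\begin{equation}\label{Eq:Slack}
1\le k\le m,\qquad 1\le n\le P(m,k)-5\delta m^2/k .
\end{equation}
Put $b=\delta m/k$ and $h=\lceil2m/(\delta k)\rceil$. Then
\begin{equation}\label{Eq:Sizes}
m\le hk\le3m/\delta,\qquad b/h\ge\delta^2/3,\qquad n\le\delta mh/2 .
\end{equation}
The elements of $L=[m]\times[h]$ are called \emph{labels}, and $\{s\}\times[h]$ is \emph{row} $s$. Labels will later name grids. A \emph{state} is a vector $x\in[0,1]^L$ with at most $n$ coordinates less than $1$; it will record truncated depths. Let $\Omega$ be the set of states, with the maximum metric. Let $n_s(x)$ be the number of coordinates less than $1$ in row $s$.

A label $p=(s,i)$ is \emph{available} at $x$ if
\[ x_p>0\qquad\text{and}\qquad\sum_{i'<i}x_{(s,i')}<b . \]
At most $\lceil b\rceil$ available labels of a row have coordinate $1$. Thus row $s$ has at most $\lceil b\rceil+n_s(x)$ available labels.

\begin{definition}
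A \emph{selector} $F$ assigns to each state $x$ a set $F(x)$ of labels available at $x$, with at most one from each row. We write
\[ \ran F=\bigcup_{x\in\Omega}F(x),\qquad F[x,r]=\bigcap\{F(y)\mid y\in\Omega,\ \|y-x\|\le r\}. \]
We say that $F$ is \emph{$r$-stable at $x$} if $|F[x,r]|\ge(1-2\delta)m$.
\end{definition}

For $0<r\le\delta^2/12$, define
\[ g_p(x)=\min\Bigl\{1,\tfrac1r\dist\bigl(x,\{y\in\Omega\mid p\text{ is not available at }y\}\bigr)\Bigr\}, \]
where the distance to the empty set is infinite. Put
\[ f_p(x)=\frac{g_p(x)}{\max\{b/2,\ \sum_{p'}g_{p'}(x)\}}, \]
where $p'$ runs over the row of $p$. In each row, the sum of the $f_p(x)$ is at most $1$.

\begin{lemma}\label{Lem:Weights}
Let $x\in\Omega$.
\begin{enumerate}[\rm (a)]
\item In at least $(1-\delta)m$ rows, the sum of the $f_p(x)$ equals $1$.
\item If a selector $F$ is $r$-stable at $x$, then $\sum_{p\in F[x,r]}f_p(x)\ge k$.
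\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{Eq:Sizes}, at least $(1-\delta)m$ rows satisfy $n_s(x)\le h/2$. Such a row has at least $h/2\ge\lceil b/2\rceil$ labels with $x_p>r$. Let $p$ be the $i$th of them, where $i\le\lceil b/2\rceil$. If $\|y-x\|\le r$, then $y_p>0$, and the coordinates of $y$ preceding $p$ in its row have sum at most
\[ i-1+2hr\le i-1+b/2<b . \]
So $g_p(x)=1$ for at least $b/2$ labels of the row.

(b) If $p\in F[x,r]$ lies in row $s$, then $g_p(x)=1$. Hence $f_p(x)\ge1/c_s$, where $c_s=\lceil b\rceil+n_s(x)$. Let $S$ be the set of rows met by $F[x,r]$. We have
\[ 2\lfloor m/k\rfloor(m-|S|)+\sum_{s\in S}(c_s-1)\le4\delta m^2/k+bm+n\le P(m,k), \]
and Lemma~\ref{Lem:Chord} applies.
\end{proof}

\subsection{Adding a family of selectors}

Families of selectors are indexed, so the same map may occur more than once. For an integer $C\ge1$, a family $\mathcal F$ is \emph{$C$-sparse} if:
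\begin{enumerate}[({S}1)]
\item $|\mathcal F|\le Ch$, and $|\ran F|\le Cm$ for all $F\in\mathcal F$;
\item every label lies in the ranges of at most $C$ members;
\item the ranges of any two members share at most $Ck+m^{2/3}$ labels.
\end{enumerate}

The next proposition is the main step of the paper.

\begin{proposition}\label{Prop:Step}
For every $C$ and $0<r\le\delta^2/12$, there are $C'$, $m_0$ and $\eta\in(0,r]$, depending only on $\delta$, $C$ and $r$, with the following property. Suppose that $m\ge m_0$, that \eqref{Eq:Slack} holds, and that $\mathcal F$ is $C$-sparse. Then there is a family $\mathcal G$ of at least $10h$ selectors such that the disjoint union of $\mathcal F$ and $\mathcal G$ is $C'$-sparse and, for every state $x$, more than half of the members $G$ of $\mathcal G$ satisfy:
\begin{enumerate}[\rm (a)]
\item $G$ is $\eta$-stable at $x$;
\item $\sum_F\bigl(k-|G[x,\eta]\cap F[x,\eta]|\bigr)_+\le\delta m/10$, where $F$ runs over the members of $\mathcal F$ that are $2r$-stable at $x$.
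\end{enumerate}
\end{proposition}

\begin{proof}
All constants below depend only on $\delta$, $C$ and $r$. All estimates are uniform in $k$, $n$, $\mathcal F$ and the state.

\smallskip\noindent
\emph{Step 1: a random set depending on the state.}
Let $V$ be the disjoint union of $[m]$ and $\mathcal F\times[k]$. Its elements stand for rows to be filled and agreements to be achieved. By (S1) and \eqref{Eq:Sizes}, $|V|=O(m)$. For $F\in\mathcal F$, put
\begin{align*}
u_{F,p}(x)&=\min\Bigl\{1,\tfrac1r\dist\bigl(x,\{y\in\Omega\mid p\notin F(y)\}\bigr)\Bigr\},\\
\ell_F(x)&=\frac1k\sum_{p\in L}f_p(x)u_{F,p}(x).
\end{align*}
Thus $u_{F,p}(x)$ is $1$ for $p\in F[x,r]$ and $0$ for $p\notin F(x)$. Define weights on $V$ by
\[ w_s(x)=\sum_{p\text{ in row }s}f_p(x),\qquad w_{(F,\kappa)}(x)=\min\{1,\ell_F(x)\}. \]
Since $h/b=O(1)$, the functions $hf_p$ and $w_s$ are bounded and Lipschitz with constant $O(1)$. The same holds for $\ell_F$. Indeed, at most $2m$ labels contribute to $\ell_F(x)-\ell_F(y)$, and each contributes $O(\|x-y\|/(hk))$.

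A \emph{seed} consists of a uniform label $p$, uniform numbers $\xi,\xi'\in(0,1)$, and, for each $F\in\mathcal F$, a uniform index $\kappa_F\in[k]$ and a uniform number $\xi_F\in(0,1)$. All these choices are independent. If $p$ lies in row $s$, the \emph{envelope} of the seed is
\[ \hat e=\{s\}\cup\{(F,\kappa_F)\mid p\in\ran F\}. \]
It has at most $d=C+1$ elements. By (S1) and \eqref{Eq:Sizes},
\begin{equation}\label{Eq:Envelope}
\Pr(v\in\hat e)\le C/m\qquad(v\in V).
\end{equation}
Put $\alpha=\delta^2/6$, so that $\alpha hf_p(x)\le1$. If $\xi\ge\alpha hf_p(x)$, let $e(x)=\emptyset$. Otherwise, let
\[ e(x)=\{s\}\cup\bigl\{(F,\kappa_F)\ \big|\ \xi_F<u_{F,p}(x)/\max\{1,\ell_F(x)\}\bigr\}. \]
Then $e(x)\subseteq\hat e$, and summing over $p$ gives $\Pr(v\in e(x))=\alpha w_v(x)/m$.

Two rows never occur together in $e(x)$, and neither do two elements with the same $F$. A row and an element $(F,\kappa)$ occur together with probability at most $1/(mhk)\le m^{-2}$, because $F(x)$ has at most one label in that row. By (S3), elements belonging to different selectors occur together with probability at most
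\[ (Ck+m^{2/3})/(mhk^2)=O(m^{-4/3}). \]
Hence \eqref{Eq:Edge} holds at every state.

\smallskip\noindent
\emph{Step 2: a random selector.}
Put $\beta=\delta/(20(d+2))$, and choose a constant $\gamma\in(0,1)$ with $4\gamma|V|\le\beta m/2$. This determines $R$. Draw $mR$ independent seeds, one for each proposal. Run the matching procedure at every state $x$ with these same seeds. A proposal of round $t$ is marked if $\xi'<\tau/(\alpha q_t(e(x)))$, where $q_t$ is computed from the weights at $x$.

Let $G(x)$ be the set of labels of the kept proposals. These proposals are disjoint, contain their rows, and have $f_p(x)>0$. So $G$ is a selector.

\smallskip\noindent
\emph{Step 3: stability near a fixed state.}
Fix $x_0\in\Omega$. Call a proposal \emph{steady} if its set $e(y)$ and its mark are the same for all states $y$ with $\|y-x_0\|\le2\eta$. Given the envelope, the set is determined by comparing at most $d$ uniform numbers with $O(1)$-Lipschitz functions of $y$. Given the set, the mark is determined by one more such comparison, since $q_t(v)\ge\gamma$ is a fixed smooth function of $w_v\in[0,1]$. A proposal is therefore unsteady with probability $O(\eta)$.

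Call two proposals \emph{adjacent} if their envelopes meet. This graph does not depend on the state. By induction on the round, whether a proposal is kept depends only on the sets and marks of the proposals within graph distance $R$ of it.

For an integer constant $H>R$, call a proposal \emph{light} if each element of its envelope lies in at most $H$ envelopes. Call it \emph{safe} if all proposals within distance $R$ of it are light and steady. A safe proposal kept at $x_0$ is kept, with the same set, at all states within $2\eta$ of $x_0$.

By \eqref{Eq:Envelope}, given the seed of one proposal, the expected number of other proposals adjacent to it is at most $M=RdC$. Every unsafe proposal is the end of a path of at most $R+1$ distinct proposals whose first member is unsteady or not light. In the latter case, the first member has at least $H-R$ neighbours outside the path. Given the seeds on the path, this has probability at most $M/(H-R)$. Exposing the seeds along each path in order, we see that the expected number of unsafe proposals is at most
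\[ mR(R+1)M^R\Bigl(O(\eta)+\frac M{H-R}\Bigr). \]
Choose $H$ large and $\eta\le r$ small so that this is at most $\beta m/(2d)$.

Let $Y(x_0)$ count the elements $v$ with $w_v(x_0)=1$ that lie in no safe proposal kept at $x_0$. For large $m$, Lemma~\ref{Lem:Nibble} and the choice of $\gamma$ give
\begin{equation}\label{Eq:Mean}
\mathbb E\,Y(x_0)\le\beta m .
\end{equation}

Changing one seed changes $Y(x_0)$ by at most $c=2d(dH)^{R+1}$. To see this, let $W$ be the union of the old and new envelopes of that seed. Consider a proposal which is safe and kept before the change. If no proposal within distance $R$ of it has an envelope meeting $W$, then it remains safe and kept, with the same set. Otherwise, a path of light proposals of length at most $R$ joins it to one of the at most $2dH$ light proposals whose envelopes meet $W$. A light proposal has at most $dH$ neighbours, itself included. So at most $2(dH)^{R+1}$ proposals are of this second kind, and $Y(x_0)$ increases by at most $c$. The reverse change is symmetric.

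\smallskip\noindent
\emph{Step 4: all states at once.}
Choose a set $\Omega_0$ of at most $\lceil1/\eta\rceil^{mh}$ states such that every state is within $\eta$ of one of them. Let $\mathcal G$ consist of $\Lambda h$ independent copies of $G$, where $\Lambda\ge10$ is an integer constant.

McDiarmid's inequality \cite{McD} says that a function of $J$ independent variables, each of which affects it by at most $c$, exceeds its mean by $t$ with probability at most $\exp(-2t^2/(Jc^2))$. By \eqref{Eq:Mean},
\[ \Pr\Bigl(\sum_{G\in\mathcal G}Y_G(x_0)>2\beta m\Lambda h\Bigr)\le\exp\Bigl(-\frac{2\beta^2\Lambda}{Rc^2}\,mh\Bigr). \]
Choose $\Lambda$ so large that, with probability at least $3/4$, this event occurs for no $x_0\in\Omega_0$.

Call a label \emph{popular} if it is the label of more than $H'$ of the $mR\Lambda h$ seeds. By Markov's inequality, a given seed has a popular label with probability at most $R\Lambda/H'$. Choose the constant $H'$ so large that, with probability at least $3/4$, at most $\beta m\Lambda h$ seeds have popular labels.

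For a given set of $O(m)$ labels, the number of seeds of one copy of $G$ with labels in that set has mean $O(m/h)=O(k)$. It exceeds its mean by $m^{2/3}$ with probability at most $\exp(-2m^{1/3}/R)$. Apply this to the ranges of the members of $\mathcal F$ and, conditionally, to the sets of seed labels of the other copies. There are $O(h^2)=O(m^2)$ pairs to consider, so with probability $1-o(1)$ there is no such excess.

Fix seeds with all three properties, and delete the popular labels from every value of every $G\in\mathcal G$. The union of $\mathcal F$ and $\mathcal G$ is now $C'$-sparse for a constant $C'$.

Let $x\in\Omega$, and take $x_0\in\Omega_0$ within $\eta$ of it. Say that $G$ \emph{misses} $v$ if $w_v(x_0)=1$ and, at $x_0$, no safe kept proposal of $G$ with an unpopular label contains $v$. The average number of elements missed by a member of $\mathcal G$ is at most $(d+2)\beta m=\delta m/20$. So more than half of the members miss at most $\delta m/10$ elements. Let $G$ be one of them.

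The label of each safe kept proposal, if unpopular, lies in $G[x_0,2\eta]\subseteq G[x,\eta]$. Lemma~\ref{Lem:Weights}(a) now gives (a). If $F$ is $2r$-stable at $x$, then it is $r$-stable at $x_0$. By Lemma~\ref{Lem:Weights}(b), all $k$ elements $(F,\kappa)$ have weight $1$ at $x_0$. Those which are not missed lie in different kept proposals, and hence give different labels $p\in G[x,\eta]$. By steadiness, $u_{F,p}(y)>0$ whenever $\|y-x_0\|\le2\eta$. So these labels also lie in $F[x,\eta]$, which proves (b).
\end{proof}

\section{Discretizations of arbitrary degree}\label{Sec:Low}

Proposition~\ref{Prop:Step} leaves a few agreements missing, and it says nothing about two selectors of the same family. Both defects are repaired by the next lemma. Its idea, that each point reads its own set of grids and a few representatives of other sets, comes from quorum systems \cite{PW}.

Let $I$ be a set with $2\le|I|\le\exp(N/400)$, where $N$ is an integer. Assign distinct grids to the pairs in $I\times[N]$, and assume that $\lambda>4$. Call $u\in I$ \emph{clear} at $z$ if at most $N/10$ of the grids $(u,t)$ have depth at most $2$ at $z$. By \eqref{Eq:Depth},
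\begin{equation}\label{Eq:Clear}
\text{at every point, at most $10n/N$ members of $I$ are not clear.}
\end{equation}

\begin{lemma}\label{Lem:Repair}
Suppose that for each $z\in\mathbb R^n$ we are given $u(z)\in I$, clear at $z$, and nonnegative integers $\nu(z,v)$ with $\sum_{v\in I}\nu(z,v)\le N/10$. Then there are $N$ attributes, each reading a grid at every point, with the following property. Points $z,z'$ with $\|z-z'\|\le1$ agree on at least $N/10$ attributes if $u(z)=u(z')$, and on at least $\nu(z,u(z'))$ attributes otherwise.
\end{lemma}

\begin{proof}
There are sets $A_u\subseteq[N]$ with $|A_v\setminus A_u|\ge N/5$ for all distinct $u,v\in I$. Indeed, for independent uniform subsets, each inequality fails with probability at most $\exp(-N/200)$.

Fix $z$, and consider the indices $v\ne u(z)$ which are clear at some point within distance $1$ of $z$. For such a $v$, at least $N/10$ elements $t\in A_v\setminus A_{u(z)}$ have the property that grid $(v,t)$ has depth greater than $1$ at $z$. Reserve $\nu(z,v)$ of them for $v$. The total demand is at most $N/10$, so the reserved sets can be chosen disjoint. At $z$, let attribute $t$ read grid $(v,t)$ if $t$ is reserved for $v$, and grid $(u(z),t)$ if $t$ is not reserved.

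Let $\|z-z'\|\le1$ and $v=u(z')$. At $z'$, every attribute $t\in A_v$ reads grid $(v,t)$. If $v\ne u(z)$, the two points therefore agree on all attributes reserved for $v$ at $z$. If $v=u(z)$, they agree on all but at most $N/10$ of the attributes in $A_v$, and $|A_v|\ge N/5$.
\end{proof}

\begin{proposition}\label{Prop:Low}
Let $0<\delta<1/10$, let $m$ be sufficiently large in terms of $\delta$, and put $N=\lceil\delta m\rceil$. If $k\le N/10$ and \eqref{Eq:Slack} holds, then $\mathbb R^n$ has an $(m+2N,k)$-discretization.
\end{proposition}

\begin{proof}
Put $K=\lceil200/\delta^2\rceil+1$ and $r_1=\delta^2/12$. For $j=1,\dots,K$, apply Proposition~\ref{Prop:Step} with radius $r_j$ to the union of the families already constructed, which is empty for $j=1$. We obtain a family $\mathcal G_j$ and a number $\eta_j\le r_j$, and we put $r_{j+1}=\eta_j/3$. All the constants involved depend only on $\delta$. Let $\eta=r_{K+1}$.

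Put $a=\lfloor N/(10k)\rfloor$ and $I_1=[K]\times[a]$, and let $I_2$ be the disjoint union of the families $\mathcal G_j$. Both sets have $O(m)$ elements, so Lemma~\ref{Lem:Repair} applies to them for large $m$. Take $\lambda=2(3+1/\eta)$, and take one grid for each element of the disjoint union of $L$, $I_1\times[N]$ and $I_2\times[N]$. For $z\in\mathbb R^n$, define
\[ x(z)_p=\min\{1,\ \eta(\rho_p(z)-1)_+\}\qquad(p\in L). \]
By \eqref{Eq:Depth}, $x(z)$ is a state. If $\|z-z'\|\le1$, then $\|x(z)-x(z')\|\le\eta$. If also $x(z)_p>0$, then $z$ and $z'$ lie in the same cube of grid $p$. We define three groups of attributes.

\smallskip
\emph{The first $N$ attributes.} Since $a\ge N/(20k)$ and $nk\le m^2$, we have $Ka>10n/N$. By \eqref{Eq:Clear}, we can choose for each $z$ a clear index $(j,i)\in I_1$. Call $j$ the \emph{type} of $z$. Apply Lemma~\ref{Lem:Repair} with demand $k$ for each index in $\{j\}\times[a]$, and demand $0$ for the others. Similar points of the same type then agree on at least $k$ of these attributes.

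\smallskip
\emph{The next $m$ attributes.} Let $z$ have type $j$. By \eqref{Eq:Sizes} and \eqref{Eq:Clear}, at most $5h$ members of $I_2$ are not clear at $z$. We can therefore choose a clear $G_z\in\mathcal G_j$ satisfying (a) and (b) of Proposition~\ref{Prop:Step} at $x(z)$. At $z$, attribute $s$ reads the grid of $G_z(x(z))$ in row $s$ if there is one, and an arbitrary grid otherwise.

\smallskip
\emph{The last $N$ attributes.} Apply Lemma~\ref{Lem:Repair} to $I_2$ with $u(z)=G_z$. Let $z$ have type $j$ and let $x=x(z)$. If $F\in\mathcal G_1\cup\dots\cup\mathcal G_{j-1}$ is $2r_j$-stable at $x$, put
\[ \nu(z,F)=\bigl(k-|G_z[x,\eta_j]\cap F[x,\eta_j]|\bigr)_+ . \]
Put $\nu(z,F)=0$ for all other $F$. The total demand is at most $\delta m/10\le N/10$.

\smallskip
It remains to consider similar points $z$ and $z'$ of types $j$ and $i<j$. Write $x=x(z)$, $y=x(z')$, $G=G_z$ and $F=G_{z'}$. The selector $F$ is $\eta_i$-stable at $y$, and $2r_j+\eta\le3r_{i+1}=\eta_i$. So $F$ is $2r_j$-stable at $x$. Since $\eta\le\eta_j$, every label $p\in G[x,\eta_j]\cap F[x,\eta_j]$ lies in $G(x)\cap F(y)$. It satisfies $x_p>0$, and so it gives an agreement in the second group. The third group supplies $\nu(z,F)$ further agreements, making at least $k$ in all.
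\end{proof}

\begin{theorem}\label{Thm:Main}
For every $\varepsilon>0$ there is $m_0$ such that, for all $m\ge m_0$ and all $1\le k<m$,
\[ P(m,k)-\varepsilon m^2/k\le D(m,k)<P(m,k). \]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{Prop:Upper}. Assume that $\varepsilon<1$, and put
\[ \delta=\varepsilon/20,\qquad m'=\lfloor(1-3\delta)m\rfloor,\qquad N=\lceil\delta m'\rceil . \]
For large $m$, we have $m'+2N\le m$. The definition of $P$ gives $P(m,k)-P(m',k)\le2(m-m')m/k$. If $k\le N/10$, then Proposition~\ref{Prop:Low} for $m'$, together with the trivial bound $D(m,k)\ge0$, yields
\[ D(m,k)\ge P(m',k)-5\delta m^2/k-1\ge P(m,k)-12\delta m^2/k \]
for large $m$. If $k>N/10$, then $m/k\le20/\delta$. Proposition~\ref{Prop:High} gives $D(m,k)\ge P(m,k)-O(\sqrt{m\ln m})$, and this error is at most $\varepsilon m\le\varepsilon m^2/k$ for large $m$.
\end{proof}

\begin{corollary}\label{Cor:Root}
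If $n\to\infty$ and $1\le k=o(n)$, the least $m$ for which $\mathbb R^n$ has an $(m,k)$-discretization is $(1+o(1))\sqrt{kn}$. In particular, the least number of attributes with $\Sim(1)\subseteq\wind(B)\subseteq\Sim(\Delta)$ for some finite $\Delta$ is $(1+o(1))\sqrt n$.
\end{corollary}

\begin{proof}
Proposition~\ref{Prop:Upper} and \eqref{Eq:P} give $m>\sqrt{kn}$. Conversely, fix $\varepsilon>0$ and let $m=\lceil(1+\varepsilon)\sqrt{kn}\rceil$. Then $k/m\to0$, so $D(m,k)=(1-o(1))m^2/k\ge n$ for large $n$.
\end{proof}

Discretizations are defined in the same way on any metric space. Such a space has \emph{asymptotic dimension at most $n$} if, for every $t$, it is covered by $n+1$ families of uniformly bounded sets such that distinct sets of one family are at distance greater than $t$. Our constructions carry over to these spaces.

\begin{corollary}
If $n\le D(m,k)$, every metric space of asymptotic dimension at most $n$ has an $(m,k)$-discretization.
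\end{corollary}

\begin{proof}
Take a discretization $(a_s)$ of $\mathbb R^n$ with bound $\Delta$, and take families as above for $t=8\Delta+3$. We may assume that their unions $X_0,\dots,X_n$ are nonempty. The map
\[ \varphi(z)=\tfrac12\bigl(\dist(z,X_i)-\dist(z,X_0)\bigr)_{i=1}^n \]
is $1$-Lipschitz, so similar points agree on at least $k$ of the attributes $a_s\circ\varphi$.

Consider a class of one of these attributes, and fix a point $z$ in it, say $z\in X_i$. If $z'\in X_j$ is in the same class, then
\[ \dist(z',X_i)=\dist(z',X_i)-\dist(z',X_j)\le\dist(z,X_i)-\dist(z,X_j)+4\Delta\le4\Delta . \]
Each point of the class is thus within $4\Delta+1$ of exactly one set of the $i$th family, and similar points of the class determine the same set. Splitting every class accordingly makes the classes uniformly bounded and preserves all agreements between similar points.
\end{proof}

\section{Rough set algebras of approximated similarities}\label{Sec:Algebras}

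A covering $\mathcal C$ of $U$ \emph{induces} the tolerance $T=\bigcup_{C\in\mathcal C}C\times C$. It is \emph{irredundant} if every member has a \emph{private} point, lying in no other member. We write $\mathcal C(z)$ for the set of members containing $z$.

Call $(E,T)$ an \emph{admissible pair} if $T$ is $E$-compatible and induced by an irredundant covering, and $\RS(E,T)$ is a complete sublattice of the product of the lattices $\{X_E\mid X\subseteq U\}$ and $\{X^T\mid X\subseteq U\}$. The last requirement is equivalent to condition (CSub) of \cite{JKR}, and it holds whenever $E$ has no singleton class. By \cite[Section~4]{JKR}, the lattice $\RS(E,T)$ of an admissible pair is a distributive regular double $p$-algebra. Its joins are coordinatewise unions, and
\[ (A,Y)\wedge(A',Y')=\bigl(A\cap A',((Y\cap Y')_T)^T\bigr),\qquad (A,Y)^*=\bigl(((Y^c)^T)_T,(Y^c)^T\bigr). \]

K.~B.~Lee \cite{Lee} proved that the nontrivial proper varieties of distributive pseudocomplemented lattices form a chain $\mathbf B_0\subset\mathbf B_1\subset\cdots$. It starts with Boolean algebras and Stone algebras. For $j\ge1$, the variety $\mathbf B_j$ is defined by
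\begin{equation}\label{Eq:Lee}
(y_1\wedge\dots\wedge y_j)^*\vee\bigvee_{i=1}^j(y_1\wedge\dots\wedge y_i^*\wedge\dots\wedge y_j)^*=1 .
\end{equation}

\begin{lemma}\label{Lem:Lee}
Let $(E,T)$ be an admissible pair with irredundant covering $\mathcal C$, and let $j\ge1$. Then $\RS(E,T)\in\mathbf B_j$ if and only if $|\mathcal C(z)|\le j$ for all $z\in U$.
\end{lemma}

\begin{proof}
Every upper approximation is the union of a subfamily of $\mathcal C$, which is unique by irredundancy. Call this subfamily the \emph{support} of the rough set. Approximating sets of private points shows that every subfamily is a support. By the formulas above, meets and pseudocomplements correspond to intersections and complements of supports. Moreover, $z$ lies in the first coordinate of $y^*$ exactly when $\mathcal C(z)$ is disjoint from the support of $y$.

Thus \eqref{Eq:Lee} fails exactly when some $\mathcal C(z)$ meets the supports of all the $j+1$ meets occurring in it. These supports are pairwise disjoint, so failure implies $|\mathcal C(z)|>j$. Conversely, if $C_0,\dots,C_j\in\mathcal C(z)$ are distinct, the identity fails when $y_i$ has support $\{C_0,\dots,C_j\}\setminus\{C_i\}$.
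\end{proof}

\begin{theorem}
For $n\ge1$, let $j(n)$ be the least $j\ge1$ such that some admissible pair $(E,T)$ on $\mathbb R^n$ satisfies $\RS(E,T)\in\mathbf B_j$ and $\Sim(1)\subseteq T\subseteq\Sim(\Delta)$ for some finite $\Delta$. Then
\[ \sqrt{n+1}\le j(n)\le(1+o(1))\sqrt n\qquad(n\to\infty). \]
For the upper bound, $E$ may be the equivalence whose classes are the unit cubes of the integer grid.
\end{theorem}

\begin{proof}
Let $(E,T)$ be such a pair, with covering $\mathcal C$. We argue as in Proposition~\ref{Prop:Upper}, using one large $n$-dimensional simplex. Assign to each $C\in\mathcal C$ a vertex whose opposite facet it misses. Send each vertex $z$ of a triangulation of mesh at most $1$ to the average of the vertices assigned to the members of $\mathcal C(z)$. The affine extension preserves faces, so it takes the barycentre as a value.

We obtain a random point $z$, supported on pairwise similar points, such that
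\[ \mathbb E\bigl(\mathbf 1[z\in C]/|\mathcal C(z)|\bigr)\le1/(n+1)\qquad(C\in\mathcal C). \]
By Lemma~\ref{Lem:Lee}, $\Pr(z\in C)\le j/(n+1)$. For any $z_0$ in the support, the at most $j$ members of $\mathcal C(z_0)$ cover the support. Hence $1\le j^2/(n+1)$.

For the upper bound, take an $(m,1)$-discretization with $m=(1+o(1))\sqrt n$, and restrict it to $\mathbb Z^n$. Choose a representative in every class of every attribute. For $v\in3\mathbb Z^n$, form the union of $v+\{-1,0,1\}^n$ and all classes whose representatives lie in $v+\{0,1,2\}^n$. Delete the points of $3\mathbb Z^n\setminus\{v\}$ from this union, and call the result $C_v$.

The sets $C_v$ are uniformly bounded, $v$ is private for $C_v$, and every point lies in at most $m+1$ of them. Any two similar points lie in a common $C_v$. This is immediate if one of them belongs to $3\mathbb Z^n$, and otherwise it holds because they share a class.

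Take the preimages of the $C_v$ under the coordinatewise floor map $\mathbb R^n\to\mathbb Z^n$, which preserves similarity. They form an irredundant covering, and its tolerance $T$ lies between $\Sim(1)$ and some $\Sim(\Delta)$. This tolerance is compatible with the kernel $E$ of the floor map, which has no singleton class. By Lemma~\ref{Lem:Lee}, $\RS(E,T)\in\mathbf B_{m+1}$.
\end{proof}

\section*{Some concluding remarks}

The topological obstruction of Proposition~\ref{Prop:Upper} only restricts the average number of agreements among similar objects. We have shown that, up to the error in Theorem~\ref{Thm:Main}, this average can be guaranteed for every similar pair.

The result is asymptotic, and the proof gives very large values of $m_0$ and $\Delta$. It would be useful to know how many attributes are needed when $\Delta$ is bounded by a polynomial in $n$. We have not determined the exact values of $D(m,k)$, and Theorem~\ref{Thm:Main} does not give their leading term when $m-k=o(m)$. Finally, we work with a single threshold. Approximating all distances simultaneously is a different problem: according to \cite{ETC}, the number of trees needed for constant stretch in $\mathbb R^n$ grows linearly with $n$.

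\begin{thebibliography}{99}

\bibitem{BKT} A.~Bikeev, A.~Kupavskii, M.~Turevskii, \emph{Tree covers of size 2 for the Euclidean plane}, arXiv:2508.16875.

\bibitem{Bjo} A.~Bj\"orner, \emph{Topological methods}, in: Handbook of Combinatorics, Elsevier, 1995, 1819--1872.

\bibitem{Chan} T.~M.~Chan, \emph{Approximate nearest neighbor queries revisited}, Discrete Comput. Geom. 20 (1998), 359--373.

\bibitem{CHTX} Y.~Chen, S.~Huang, Z.~Tan, H.~Xu, \emph{Improved lower bounds on tree covers}, arXiv:2607.27264.

\bibitem{CTX} Y.~Chen, Z.~Tan, H.~Xu, \emph{Lower bounds on tree covers}, arXiv:2508.10376.

\bibitem{ETC} \emph{Euclidean tree covers: sparse cover and Assouad--Nagata dimension}, preprint, arXiv:2612.50895.

\bibitem{FL} A.~Filtser, H.~Le, \emph{Locality-sensitive orderings and applications to reliable spanners}, arXiv:2101.07428.

\bibitem{FGKMT} K.~Ford, B.~Green, S.~Konyagin, J.~Maynard, T.~Tao, \emph{Long gaps between primes}, J. Amer. Math. Soc. 31 (2018), 65--105.

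\bibitem{JKR} J.~J\"arvinen, L.~Kov\'acs, S.~Radeleczki, \emph{Defining rough sets using tolerances compatible with an equivalence}, arXiv:1811.09609.

\bibitem{Kahle} M.~Kahle, \emph{Topology of random clique complexes}, Discrete Math. 309 (2009), 1658--1671.

\bibitem{Lee} K.~B.~Lee, \emph{Equational classes of distributive pseudo-complemented lattices}, Canad. J. Math. 22 (1970), 881--891.

\bibitem{McD} C.~McDiarmid, \emph{On the method of bounded differences}, in: Surveys in Combinatorics 1989, Cambridge University Press, 148--188.

\bibitem{Mes} R.~Meshulam, \emph{The clique complex and hypergraph matching}, Combinatorica 21 (2001), 89--94.

\bibitem{MS} F.~Meunier, F.~E.~Su, \emph{Multilabeled versions of Sperner's and Fan's lemmas and applications}, SIAM J. Appl. Algebra Geom. 3 (2019), 391--411.

\bibitem{Paw} Z.~Pawlak, \emph{Rough sets}, Internat. J. Comput. Inform. Sci. 11 (1982), 341--356.

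\bibitem{PW} D.~Peleg, A.~Wool, \emph{Crumbling walls: a class of practical and efficient quorum systems}, Distrib. Comput. 10 (1997), 87--97.

\bibitem{PPT} A.~Petruschka, N.~Petruschka, E.~Tzalik, \emph{Almost tight bounds for tree covers}, arXiv:2611.36129.

\bibitem{Plo} M.~Plotkin, \emph{Binary codes with specified minimum distance}, IRE Trans. Inform. Theory 6 (1960), 445--450.

\bibitem{Rodl} V.~R\"odl, \emph{On a packing and covering problem}, European J. Combin. 6 (1985), 69--78.

\end{thebibliography}

\end{document}
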